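# Convergence of Lenient Learners: A Short Proof by Contraction of Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Panait, Tuyls and Luke for lenient cooperative coevolution: if a game has a unique global optimum, then sufficiently many collaborators make convergence to it arbitrarily likely. The proof follows a single number, the larger of the two populations' odds against their optimal actions, and shows that it shrinks by a fixed factor in every generation. It needs no estimates for random initial populations and no separate argument to identify the limit. It also yields a geometric rate of convergence and an explicit number of collaborators.

**Keywords:** multiagent learning, cooperative coevolution, lenience, replicator dynamics, basins of attraction

## 1. Introduction

Agents that learn together must judge their actions in the company of teammates who are still learning. An action that belongs to the best joint solution may look poor on average, simply because the matching action is rarely played. Both multiagent Q-learning (Claus and Boutilier, 1998) and cooperative coevolutionary algorithms (Wiegand, 2004) can settle on inferior solutions for this reason.

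A *lenient* learner tries an action with $N$ collaborators and keeps only the best reward. Panait, Tuyls and Luke (2008) built this rule into an evolutionary game theory (EGT) model of cooperative coevolution. Their main result, Theorem 2 of that paper, states that the model reaches a unique global optimum with probability tending to one as $N$ grows. Its proof, with the supporting lemmas, occupies several pages.

This paper proves the same theorem with one lemma and one recursive inequality. We keep the central observation of Panait et al., that lenience lifts the fitness of the optimal action above every suboptimal reward. We apply it to the *odds* against that action instead of to its proportion. Mean fitness then cancels from the update, and a single inequality shows both that the advantage persists and that it eliminates all other actions.

Section 2 describes the model and earlier work. Section 3 bounds the fitnesses of a lenient learner. Section 4 proves the theorem and then examines basins of attraction and negative rewards. Section 5 compares the two proofs.

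## 2. Background

Section 2.1 fixes the model and the notation. Section 2.2 reviews related results, none of which is assumed in our proofs.

### 2.1 EGT Model for Lenient Cooperative Coevolution

Two agents have $n$ and $m$ actions, and both receive the reward $a_{ij}$ for the joint action $(i,j)$. We exclude the trivial case $n=m=1$. Their populations are probability vectors $x\in\Delta^n$ and $y\in\Delta^m$, initially drawn independently and uniformly from these simplices.

**Definition 1** (Panait et al., 2008) *The model with reward matrix $A=(a_{ij})$ and $N$ collaborators is*

$$u_i^{(t)}=\sum_{j=1}^m \frac{a_{ij}\,y_j^{(t)}}{\sum_{k:a_{ik}=a_{ij}}y_k^{(t)}}\left(\Big(\sum_{k:a_{ik}\le a_{ij}}y_k^{(t)}\Big)^N-\Big(\sum_{k:a_{ik}<a_{ij}}y_k^{(t)}\Big)^N\right),\tag{1}$$

$$x_i^{(t+1)}=\frac{x_i^{(t)}u_i^{(t)}}{\sum_k x_k^{(t)}u_k^{(t)}},\qquad y_j^{(t+1)}=\frac{y_j^{(t)}w_j^{(t)}}{\sum_k y_k^{(t)}w_k^{(t)}},\tag{2}$$

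*where the fitness vector $w^{(t)}$ is given by Equation 1 with $A^T$ and $x^{(t)}$ in place of $A$ and $y^{(t)}$. A term of Equation 1 with a zero denominator is read as zero.*

Fitness proportional selection presupposes that the populations remain probability vectors and that the mean fitnesses in Equation 2 are positive. We call an infinite trajectory with these properties a *run*. Panait et al. take rewards to be nonnegative in their Sections 2.2.1 and 4.1. Their proof admits negative entries, but tacitly assumes that the trajectory is a run. We also admit negative entries, and Section 4.2 shows that this assumption cannot be dropped.

Throughout, $A$ has a unique largest entry $M=a_{i^\star j^\star}>0$. Positivity is automatic for nonnegative $A$. It is also necessary for any run to exist, because fitnesses are weighted averages of rewards (Section 3). Let $L$ be the smallest entry, and let $\alpha$ be the maximum of zero and the second largest entry. Then $L\le\alpha$ and $0\le\alpha<M$.

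If $A$ is nonnegative, every initial pair with $x_{i^\star},y_{j^\star}>0$ starts a run. Indeed, all fitnesses are nonnegative and the optimal entry makes $u_{i^\star}$ and $w_{j^\star}$ positive, so Equation 2 produces another pair of the same kind.

### 2.2 Earlier Convergence Results

Panait (2010) continues the study of convergence guarantees for cooperative coevolution. We have consulted only the abstract of that article, so our detailed comparison is with the proof of Panait et al. (2008), the simplest earlier proof known to us. Duan et al. (2023) simplify the analysis of coevolution by passing to a different model, a continuous game. Mohammadi et al. (2026) show that sufficiently risk-seeking agents select a strongly payoff-dominant equilibrium under noisy best responses. Neither of these two results concerns Definition 1.

Tracking ratios of proportions is the classical way to show that replicator dynamics eliminate dominated strategies (Akin, 1980; Nachbar, 1990; Samuelson and Zhang, 1992; see Viossat, 2011, for a survey), and we borrow it from that literature. The closest recent use is by Hirota (2026, Theorems 4.1 and 4.2). For continuous time replicator dynamics without lenience, that paper finds invariant boxes on which such ratios decay exponentially, and computes their volumes. Our contribution is to reduce the lenient convergence theorem to one step of this kind.

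## 3. Fitness Bounds for Lenient Learners

Consider the Climb game of Claus and Boutilier (1998), with 30 added to each reward:

$$\begin{bmatrix}41&0&30\\0&37&36\\30&30&35\end{bmatrix}.$$

Against a teammate who picks actions uniformly, the first row has the worst average. With six collaborators, however, it meets the first column with probability $1-(2/3)^6$, so its fitness is at least $41(1-(2/3)^6)>37$. No other row can score above 37. The following lemma, a variant of the bounds used by Panait et al., makes this comparison in general. Define the increasing function

$$f_N(z)=M-(M-L)(1-z)^N,\qquad 0\le z\le1.$$

**Lemma 1** *For all populations $x\in\Delta^n$ and $y\in\Delta^m$,*

$$u_{i^\star}\ge f_N(y_{j^\star}),\qquad u_i\le\alpha\quad(i\ne i^\star),$$

*and likewise $w_{j^\star}\ge f_N(x_{i^\star})$ and $w_j\le\alpha$ for $j\ne j^\star$.*

**Proof** Let $v_1<\dots<v_r$ be the distinct rewards in row $i$. Put $F_0=0$ and $F_s=\sum_{k:a_{ik}\le v_s}y_k$. Collecting equal rewards in Equation 1 gives

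$$u_i=\sum_{s=1}^r v_s\left(F_s^N-F_{s-1}^N\right).$$

The weights are nonnegative and telescope to $F_r^N=1$. If $i\ne i^\star$, every $v_s$ is at most $\alpha$. If $i=i^\star$, the reward $v_r=M$ has weight $1-(1-y_{j^\star})^N$, and the remaining weight lies on rewards of at least $L$. This proves the bounds for $u$. Transposing $A$ gives those for $w$. ∎

## 4. Convergence to the Global Optimum

We can now prove the theorem of Panait et al.

**Theorem 1** *Let $A$ have a unique global optimum $a_{i^\star j^\star}$. For every $\varepsilon>0$ there is an $N_\varepsilon$ such that, for all $N\ge N_\varepsilon$, the model converges to that optimum with probability greater than $1-\varepsilon$.*

*More precisely, there is a set $B_N$ of initial populations with $P(B_N)>1-\varepsilon$ such that $x_{i^\star}^{(t)}\to1$ and $y_{j^\star}^{(t)}\to1$ along every run that starts in $B_N$. If $A$ is nonnegative, every point of $B_N$ starts a run.*

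**Proof** Let

$$z_t=\min\left(x_{i^\star}^{(t)},\,y_{j^\star}^{(t)}\right),\qquad B_N=\{f_N(z_0)>\alpha\}.$$

We have $f_N(0)=L\le\alpha$, while for each $z>0$ the value $f_N(z)$ increases to $M>\alpha$ as $N\to\infty$. The sets $B_N$ therefore increase to $\{z_0>0\}$, which has probability one. Hence $P(B_N)>1-\varepsilon$ for all large $N$. For nonnegative $A$, each point of $B_N$ starts a run by Section 2.1.

Take a run that starts in $B_N$, and put $\beta=f_N(z_0)>\alpha$. Suppose that $z_t\ge z_0$, as is true for $t=0$. Lemma 1 gives $u_{i^\star}^{(t)}\ge\beta$ and $u_i^{(t)}\le\alpha$ for $i\ne i^\star$. By Equation 2,

$$\frac1{x_{i^\star}^{(t+1)}}-1=\frac{\sum_{i\ne i^\star}x_i^{(t)}u_i^{(t)}}{x_{i^\star}^{(t)}u_{i^\star}^{(t)}}\le\frac\alpha\beta\left(\frac1{x_{i^\star}^{(t)}}-1\right).$$

The same holds for $y_{j^\star}$, and taking the maximum over the two populations gives

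$$\frac1{z_{t+1}}-1\le\frac\alpha\beta\left(\frac1{z_t}-1\right).\tag{3}$$

In particular $z_{t+1}\ge z_t\ge z_0$, so by induction Inequality 3 holds for every $t$. Thus

$$0\le\frac1{z_t}-1\le\left(\frac\alpha\beta\right)^t\left(\frac1{z_0}-1\right)\longrightarrow0,$$

and $z_t\to1$. ∎

The proof uses the initial distribution only through $P(z_0>0)=1$. The theorem therefore holds for every initialization with this property, even one that correlates the two populations. The next two sections add to the result and are not needed for its proof.

### 4.1 Basins of Attraction and the Number of Collaborators

For nonnegative rewards, $B_N$ is an explicit part of the basin of attraction of the optimum. Its size can be computed exactly.

**Corollary 1** *Let $c=(M-\alpha)/(M-L)$. Under uniform initialization, $P(B_N)=c^{(n+m-2)/N}$. Consequently, the conclusion of Theorem 1 holds whenever*

$$N>\frac{n+m-2}{\varepsilon}\,\ln\frac{M-L}{M-\alpha}.$$

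**Proof** Let $s=c^{1/N}\in(0,1]$. The set $B_N$ is given by $1-x_{i^\star}<s$ and $1-y_{j^\star}<s$. Up to a null set, the first condition describes a copy of $\Delta^n$ scaled by $s$ about the vertex $i^\star$, so it has probability $s^{n-1}$. The second is independent of the first and has probability $s^{m-1}$. Finally, $e^{-q}\ge1-q$ gives $s^{n+m-2}\ge1-(n+m-2)\ln(1/c)/N$. ∎

For the Climb game of Section 3 we have $c=4/41$, so $N\ge9.31/\varepsilon$ suffices. The true basin may be considerably larger than $B_N$.

### 4.2 Negative Rewards

The restriction to runs matters only when some rewards are negative, and without it the theorem is false. Take

$$A=\begin{bmatrix}1&-2\\-2&-2\end{bmatrix},$$

and iterate Equations 1–2 formally, allowing negative proportions. The coordinates of each population still sum to one, so $u_1=1-3y_2^N$ and $u_2=-2$. If $x_2^{(0)}\ne0$, then $x_2^{(t)}\ne0$ for as long as the iteration is defined. Convergence to the optimum would make the mean fitness tend to 1. This would give $|x_2^{(t+1)}/x_2^{(t)}|\to2$, which contradicts $x_2^{(t)}\to0$. The formal iteration thus converges to the optimum with probability zero, for every $N$.

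One remedy is to shift the rewards, as Panait et al. do in their experiments. Another is to replace negative fitnesses by zero. Lemma 1 survives this change because $\alpha\ge0$, and the induction in Theorem 1 keeps both mean fitnesses at least $z_0\beta>0$. With either remedy, every point of the corresponding set $B_N$ starts a run and converges to the optimum.

## 5. Discussion and Conclusions

Both proofs rest on the gap between the fitness of the optimal action and the second highest reward. They differ in how much work surrounds that fact.

| Step | Panait et al. (2008) | This paper |
|---|---|---|
| Initial populations | Two lemmas, based on spacings of uniform samples, bound all coordinates on both sides | The sets $B_N$ increase to a set of probability one |
| Fitness bounds | A chain of estimates that separates rewards by sign | One weighted average |
| Persistence of the gap | Induction on four inequalities | Inequality 3 |
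| Value of the limit | Monotone convergence, then an analysis of successive ratios | Inequality 3 again |

The shorter argument also gives more: a geometric rate, an explicit $N_\varepsilon$, and freedom in the choice of initial distribution. Like the original theorem, it concerns the coevolutionary model with a unique optimum. When optima lie in different rows or columns, the gap in Lemma 1 is lost. In the lenient Q-learning model, the exploration term changes the update of the odds. Both cases call for further arguments.

## References

Ethan Akin. Domination or equilibrium. *Mathematical Biosciences*, 50:239–250, 1980.

Caroline Claus and Craig Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. In *Proceedings of AAAI-98*, pages 746–752, 1998.

Qiqi Duan, Chang Shao, Guochen Zhou, Haobin Yang, Qi Zhao, and Yuhui Shi. Cooperative coevolution for non-separable large-scale black-box optimization: Convergence analyses and distributed accelerations. arXiv:2304.05020, 2023.

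Daisuke Hirota. Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics. arXiv:2611.20407, 2026.

Solaleh Mohammadi, Xiang Gao, and Kaiqing Zhang. Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games. arXiv:2609.08677, 2026.

John H. Nachbar. "Evolutionary" selection dynamics in games: Convergence and limit properties. *International Journal of Game Theory*, 19:59–89, 1990.

Liviu Panait. Theoretical convergence guarantees for cooperative coevolutionary algorithms. *Evolutionary Computation*, 18(4), 2010.

Liviu Panait, Karl Tuyls, and Sean Luke. Theoretical advantages of lenient learners: An evolutionary game theoretic perspective. *Journal of Machine Learning Research*, 9:423–457, 2008.

Larry Samuelson and Jianbo Zhang. Evolutionary stability in asymmetric games. *Journal of Economic Theory*, 57:363–391, 1992.

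Yannick Viossat. Deterministic monotone dynamics and dominated strategies. arXiv:1110.6246, 2011.

R. Paul Wiegand. *An Analysis of Cooperative Coevolutionary Algorithms*. PhD thesis, George Mason University, 2004.
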